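# Online Multilabel Classification from Mistake Types Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predicted label set can contain an irrelevant label, miss a relevant one, or do both. We study online multilabel classification with $L$ labels when the learner is told only which of these happened. These two bits turn out to be optimal feedback up to a constant factor. For every hypothesis class, the optimal mistake bound on realizable sequences is of the order of a weighted Littlestone dimension $\Phi$. It is at most $16\nu$ times the bound of any deterministic learner that receives $\nu$ bits per round from a teacher who knows the target. For linear classifiers with a learned threshold, margin one, Frobenius norm at most $B\ge 4$ and instances in a high-dimensional unit ball, it is $\Theta(B^2\log L)$. On arbitrary sequences fixed in advance, we obtain expected exact-match regret $O(T^{6/7}\Phi^{1/7}\log T)$, with no further dependence on $L$. The exponent of $T$ in such a bound cannot be below $2/3$. These algorithms are not efficient in general. On separable sequences, a kernel passive-aggressive algorithm is efficient for every fixed per-label margin. For general margins, assuming local pseudorandom generators, the best exponent of $T$ in the mistake bound of a polynomial-time learner is exactly $1/2$.

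CONTENTS

I. Introduction
II. Related work
III. Problem setting
IV. Derivation of MTML update
V. Derivation of MTML-R update
VI. Derivation of MTML-PA update
VII. Analysis
VIII. Summary of the bounds

## I. INTRODUCTION

The PAML algorithms of Zhai and Wang [1] learn a score for each label together with a threshold. On instances of norm at most $R$ that a matrix $\boldsymbol U$ separates with margin one, their analysis gives at most $2R^2\|\boldsymbol U\|_F^2$ wrong label sets. This requires the true set to be revealed after every round.

Their proof for PAML-I divides wrong predictions into three types. A Type-I mistake only includes irrelevant labels, a Type-II mistake only omits relevant labels, and a Type-III mistake does both. In [1] this is a device of the proof. We ask whether *the type alone* is enough to learn from. A person checking a list of tags or permissions can often report "too much" or "something is missing" without supplying the correct list.

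Being told only "right" or "wrong" can cost exponentially many mistakes in $L$. We show that the second bit removes this cost. Our contributions are as follows.

1) **Mistake types are optimal feedback.** For every class, the optimal realizable mistake bound lies between $\Phi/6$ and $16\Phi$, for deterministic and randomized learners alike. No two-bit messages, even from a teacher who knows the target, help a deterministic learner by more than a constant factor (Theorem 2). Our algorithm, MTML (mistake-type multilabel learning), ranks the labels and chooses where to cut the ranking.

2) **The bound of PAML survives.** For the linear classifiers of [1], hiding the labels costs a factor $O(\log L)$ in the separable case, and this is necessary in high dimension. A relative bound holds on nonseparable data (Theorem 3).

3) **The regret is sublinear whatever the number of labels.** On any fixed sequence, a randomized algorithm makes in expectation at most $1+O(\varepsilon)$ times as many mistakes as the best hypothesis, plus $O(\varepsilon^{-6}\log(1/\varepsilon)\,\Phi)$ (Theorem 4). The usual $\sqrt T$ regret is impossible without dependence on $L$ (Theorem 5).

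4) **The remaining obstacle is computational.** The algorithms above may take exponential time on linear classes. For separable data we give two efficient algorithms (Theorem 6). Under a standard cryptographic assumption, polynomial time forces about $\sqrt T$ mistakes when the margin is allowed to be small (Theorem 7).

## II. RELATED WORK

**Full and bandit feedback.** Passive-aggressive (PA) learning is due to Crammer et al. [2], and learned thresholds are studied in [1], [3]. With full feedback, the optimal deterministic mistake bound is the Littlestone dimension [4], [5]. With right/wrong feedback on $K$ classes, it can grow by a factor of about $K$ [6]–[8]. Here $K=2^L$.

**Other partial feedback.** Gentile and Orabona [9] reveal which predicted labels are relevant. Cohen et al. [10] study precision and recall feedback, and Pour et al. [11] predict one label when several are acceptable. Hutton et al. [12] study PAC learning from queries about a single true label. We know of no earlier mistake or regret analysis for mistake types. For one fixed unknown set, our two bits are the restricted subset and superset queries of Angluin [13]. Lemma 2 is a balanced-split argument of the kind used in group testing with a prior [14].

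**Borrowed techniques.** We use weighted majority [15] over branching copies of a learner, following [6], [16], and importance-weighted exponential updates [17]. Weighted mistake trees appear in [18]. Isolating a point by a few tests and expanding their product resembles partial identification [19]. The difficulty in Lemma 3 is that tests of our two kinds cannot be multiplied together. Theorem 6 uses kernels for intersections of halfspaces, as in [20], [21], and uniform exploration, as in [22]. The encoding in Theorem 7 follows Daniely and Vardi [23].

## III. PROBLEM SETTING

### A. Protocol

Let $\mathcal Y=\{1,\dots,L\}$ with $L\ge2$, and let $\log$ have base two. For $S,Y\subseteq\mathcal Y$, define

$$a_S(Y)=\mathbb 1[S\subseteq Y],\qquad b_S(Y)=\mathbb 1[Y\subseteq S],\qquad \tau(S,Y)=(a_S(Y),b_S(Y)).$$

At round $t$ the learner receives $\boldsymbol x_t$, predicts $\hat Y_t$, and observes only $\tau(\hat Y_t,Y_t)$. The values $(1,1)$, $(0,1)$, $(1,0)$ and $(0,0)$ mean correct, Type-I, Type-II and Type-III. We write $M$ for the number of rounds with $\hat Y_t\ne Y_t$. For randomized learners, the sequence is fixed in advance.

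As in [1], a linear classifier is a matrix $\boldsymbol U=[\boldsymbol u^{(1)},\dots,\boldsymbol u^{(L+1)}]\in\mathbb R^{d\times(L+1)}$. Put $\boldsymbol v_i=\boldsymbol u^{(i)}-\boldsymbol u^{(L+1)}$. The classifier predicts $\{i:\boldsymbol x^\top\boldsymbol v_i>0\}$, and its losses are

$$\ell^*_{t,1}=\max_{i\in Y_t}[1-\boldsymbol x_t^\top\boldsymbol v_i]_+,\qquad \ell^*_{t,2}=\max_{i\notin Y_t}[1+\boldsymbol x_t^\top\boldsymbol v_i]_+ ,$$

where an empty maximum is zero. We say that $\boldsymbol U$ *separates* an example if both losses vanish.

### B. A weighted dimension

Let $\mathcal H$ be a nonempty class of maps from instances to label sets. A sequence is *realizable* if some $h\in\mathcal H$ has $h(\boldsymbol x_t)=Y_t$ for all $t$.

A *label tree* is a finite rooted tree with an instance at each internal node. The edges leaving a node carry distinct label sets, and probabilities in $(0,1/2]$ that sum to one. The *depth* of the tree is the minimum of $\sum\log(1/p)$ over its root-to-leaf paths, where $p$ runs over the edge probabilities of the path. The tree is *shattered* if every path is realizable. Define $\Phi(\mathcal H)$ as the supremum of the depths of shattered trees.

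Binary trees show that $\Phi(\mathcal H)$ is at least the Littlestone dimension. Also $\Phi(\mathcal H)\le\log|\mathcal H|$, because distinct leaves need distinct hypotheses.

### C. Guided predictors

Our general algorithms simulate a predictor that receives hints. A *guided predictor* consists of:

- a set of states, with finitely many initial states whose positive weights sum to one;
- a prediction $F(s,\boldsymbol x)\subseteq\mathcal Y$ for each state $s$ and instance $\boldsymbol x$;
- for each $(s,\boldsymbol x)$, a finite list of *hints*. Each hint has a successor state and a number $p\in(0,1/2]$, and these numbers sum to at most one.

An initial state of weight $w$ costs $\log(1/w)$, and a hint costs $\log(1/p)\ge1$.

The predictor *follows* a set $\mathcal Z$ of examples *at cost $D$* if a teacher can do the following. The teacher chooses an initial state. Whenever it is shown some $(\boldsymbol x,Y)\in\mathcal Z$ with $F(s,\boldsymbol x)\ne Y$, it chooses a hint for $(s,\boldsymbol x)$. The total cost never exceeds $D$, whichever examples are shown. The teacher may use $\mathcal Z$ and the past. In particular, it gives at most $D$ hints.

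**Lemma 1.** *Each of the following is achieved by a single guided predictor.*

1) *If $\mathcal H$ is finite, the graph of every $h\in\mathcal H$ is followed at cost $\log|\mathcal H|$.*

2) *If $\Phi(\mathcal H)<\infty$, the graph of every $h\in\mathcal H$ is followed at cost $\Phi(\mathcal H)$.*

3) *For all $R$ and $\boldsymbol U$, the examples with $\|\boldsymbol x\|\le R$ that $\boldsymbol U$ separates are followed at cost $2R^2\|\boldsymbol U\|_F^2\log(L+1)$.*

4) *Suppose a deterministic learner makes at most $M_0$ mistakes on realizable sequences when, after each round, a teacher who knows the target and the past sends it $\nu\ge1$ bits. Then the graph of every $h\in\mathcal H$ is followed at cost $\nu M_0$.*

*Proof.* 1) Use the hypotheses as equally weighted initial states, with no hints.

2) The states are the nonempty $V\subseteq\mathcal H$, starting from $\mathcal H$. Given $\boldsymbol x$, consider the nonempty classes $V_Y=\{h\in V:h(\boldsymbol x)=Y\}$. Suppose probabilities $p_Y\in(0,1/2]$ on some of them sum to one. Attaching nearly optimal trees below a root labeled $\boldsymbol x$ gives

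$$\Phi(V)\ge\min_Y\big(\log(1/p_Y)+\Phi(V_Y)\big).\tag{1}$$

Let $q_Y=2^{\Phi(V_Y)-\Phi(V)}$, and predict a maximizer $Y^\circ$ of $q_Y$. For $Y\ne Y^\circ$, applying (1) to $Y$ and $Y^\circ$ with probabilities $1/2$ gives $q_Y\le1/2$. If $\sigma=\sum_{Y\ne Y^\circ}q_Y$ exceeded one, then (1) with $p_Y=q_Y/\sigma$ would give $\Phi(V)\ge\Phi(V)+\log\sigma$, which is impossible.

So we may offer, for each $Y\ne Y^\circ$, a hint with number $q_Y$ and successor $V_Y$. The teacher chooses the true $Y$. The costs $\Phi(V)-\Phi(V_Y)$ telescope.

3) The state is a linear classifier $\boldsymbol W$, initially zero. There is a hint for each $i\in\mathcal Y$, with $p=1/(L+1)$. It adds $\boldsymbol G=y\,\boldsymbol x(\boldsymbol e_i-\boldsymbol e_{L+1})^\top$ to $\boldsymbol W$, where $y=-1$ if $i$ is currently predicted and $y=1$ otherwise.

The teacher names a wrongly predicted label. Then $\langle\boldsymbol W,\boldsymbol G\rangle\le0$, $\langle\boldsymbol U,\boldsymbol G\rangle\ge1$ and $\|\boldsymbol G\|_F^2\le2R^2$. After $m$ hints, $m\le\langle\boldsymbol U,\boldsymbol W\rangle\le\|\boldsymbol U\|_F\sqrt{2R^2m}$. Hence $m\le2R^2\|\boldsymbol U\|_F^2$.

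4) The state is the learner's history, and the hints are the messages, each with $p=2^{-\nu}$. The examples shown form a realizable sequence on which the learner errs at every round. So there are at most $M_0$ hints. $\square$

## IV. DERIVATION OF MTML UPDATE

Let $\pi$ be a distribution on label sets. Rank the labels by their marginal probabilities $p_1\ge\dots\ge p_L$. The *threshold set* $S_j$ consists of the first $j$ labels, for $0\le j\le L$.

**Lemma 2.** *For every $\pi$:*

*(a) some threshold set $S$ has $\pi(S)>\frac12$, or has $\mathbb E_\pi a_S$ or $\mathbb E_\pi b_S$ in $[\frac14,\frac34]$;*

*(b) some set $S$ has $\pi(S)>\frac13$, or has $\mathbb E_\pi a_S$ or $\mathbb E_\pi b_S$ in $[\frac13,\frac23]$.*

*Proof.* Put $A_j=\mathbb E_\pi a_{S_j}$ and $B_j=\mathbb E_\pi b_{S_j}$. Then $A_0=B_L=1$, and

$$0\le A_{j-1}-A_j\le1-p_j,\qquad 0\le B_j-B_{j-1}\le p_j .$$

Fix $c\in\{\frac14,\frac13\}$. Suppose there is an $m$ such that $p_j\ge2c$ for $j\le m$ and $p_j\le1-2c$ for $j>m$.

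The sequences $A_0,\dots,A_m$ and $B_L,\dots,B_m$ start at one and fall in steps of at most $1-2c$. Neither can jump over $[c,1-c]$. If neither enters this interval, both end above $1-c$, and $\pi(S_m)\ge A_m+B_m-1>1-2c$.

For $c=\frac14$, such an $m$ always exists. For $c=\frac13$, it exists unless some label $i$ has marginal probability in $(\frac13,\frac23)$. In that case take $S=\{i\}$. $\square$

MTML keeps a finite weighted population of states of a guided predictor, starting with the initial states. Round $t$ proceeds as follows.

1) Let $\pi$ be the distribution of $F(s,\boldsymbol x_t)$ when $s$ is drawn in proportion to its weight.

2) Predict a threshold set $S$ given by Lemma 2(a). If it is correct, make no update.

3) Otherwise, call a member $s$ *refuted* if $\tau(S,F(s,\boldsymbol x_t))\ne\tau(S,Y_t)$. Replace each refuted member of weight $w$ by a copy of weight $w/4$ and, for each of its hints, by the successor with weight $pw/4$.

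## V. DERIVATION OF MTML-R UPDATE

To compete with the best hypothesis up to a factor near one, we must estimate $\mathbb 1[F=Y_t]$ for all candidate sets $F$ at once. There can be $2^L$ candidates, so we cannot try them in turn. The next lemma builds optimistic estimates from a number of queries that depends only on the accuracy.

A *test* is a function of $Y$ of the form $a_S$, $b_S$ or $a_Sb_S=\mathbb 1[Y=S]$. Its value is observed by predicting $S$.

**Lemma 3.** *Let $0<\varepsilon\le1/2$. Let $F_0$ be a most likely set under $\pi$, and suppose $\rho=1-\pi(F_0)\ge\varepsilon$. There is a list of tests $\phi_1,\dots,\phi_Q$ with $Q\le20/\varepsilon^3$, and there are coefficients $c_j(F)\in\{-1,0,1\}$ for $F$ in the support of $\pi$, such that $\kappa(F,Y)=\sum_jc_j(F)\phi_j(Y)$ satisfies:*

*(i) $\kappa(F,Y)\ge\mathbb 1[F=Y]$ for all $Y$, with equality when $Y=F_0$;*

*(ii) $\mathbb E_{F\sim\pi}\,\kappa(F,Y)\le\pi(Y)+2\varepsilon$ for all $Y$;*

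*(iii) $\mathbb E_{F\sim\pi}\sum_jc_j(F)^2\le8\rho/\varepsilon$.*

*Proof.* Call $F$ *heavy* if $F=F_0$ or $\pi(F)\ge\varepsilon^2/3$. There are at most $3/\varepsilon^2+1$ heavy sets. For them, put $\kappa(F,Y)=\mathbb 1[Y=F]$. The other sets in the support are *light*, and their total mass is some $\mu\le\rho$.

We organize the light sets into a binary tree. Each node is a family of light sets and carries two numbers $u,v$ whose product is its mass. At the root, $u=v=\sqrt\mu$. A node is a leaf if $\min(u,v)\le\varepsilon$.

Any other node has mass above $\varepsilon^2$, so each set in it has conditional probability below $1/3$. By Lemma 2(b), some $a_S$ or $b_S$ has conditional mean in $[\frac13,\frac23]$. Split the node by the value of this test, and call it an $a$-node or a $b$-node accordingly. At an $a$-node, multiply $u$ by the conditional probability of the branch. At a $b$-node, multiply $v$ instead. Masses decrease geometrically, so the tree is finite.

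Call a leaf an $a$-leaf if $u\le\varepsilon$, and a $b$-leaf otherwise. For an $a$-leaf $\lambda$, let $\chi_\lambda(Y)$ indicate that $Y$ gives the same answers as $\lambda$ at all the $a$-nodes above $\lambda$. The $b$-nodes are ignored. Define $\chi_\lambda$ symmetrically for $b$-leaves. For a light set $F$ in the leaf $\lambda$, put

$$\kappa(F,Y)=\chi_\lambda(Y)-\chi_\lambda(F_0)\,\mathbb 1[Y=F_0].$$

1) *Proof of (i).* For light $F$, this function is nonnegative, equals one at $Y=F$, and equals zero at $Y=F_0$. For heavy $F$, there is nothing to prove.

2) *Proof of (ii).* The heavy sets contribute at most $\pi(Y)$. Consider the subtree that keeps only the branch agreeing with $Y$ at each $a$-node, and both branches at each $b$-node. The values of $v$ at its leaves sum to $\sqrt\mu\le1$. It contains every $a$-leaf with $\chi_\lambda(Y)=1$, and each such leaf has mass at most $\varepsilon v$. So the $a$-leaves contribute at most $\varepsilon$. The same holds for the $b$-leaves.

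3) *The number of tests, and (iii).* We have $a_Sa_{S'}=a_{S\cup S'}$, $b_Sb_{S'}=b_{S\cap S'}$ and $a_\varnothing=b_{\mathcal Y}=1$. Hence $\chi_\lambda$ expands into $2^{n(\lambda)}$ tests with coefficients $\pm1$, where $n(\lambda)$ is the number of zero answers it requires. Give each leaf its own entries in the list.

For any node, let $n_a$ count the zero answers at the $a$-nodes above it. The sum of $u^2v\,2^{n_a}$ over two children is at most its value at the parent. This is immediate at a $b$-node. At an $a$-node it follows from

$$q^2+2(1-q)^2\le1\qquad\text{for }\tfrac13\le q\le\tfrac23 .$$

Therefore $\sum_{a\text{-leaves}}u^2v\,2^{n(\lambda)}\le\mu^{3/2}\le\rho$.

If the root is not a leaf, every leaf has $u,v>\varepsilon/3$ and mass $\pi(\lambda)=uv>\varepsilon^2/3$. Adding the symmetric bound for the $b$-leaves gives

$$\sum_\lambda\pi(\lambda)2^{n(\lambda)}\le\frac{6\rho}{\varepsilon},\qquad\sum_\lambda2^{n(\lambda)}\le\frac{18}{\varepsilon^3}.$$

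Both inequalities also hold if the root is a leaf. Thus $Q\le18/\varepsilon^3+3/\varepsilon^2+1\le20/\varepsilon^3$.

In (iii), the set $F_0$ contributes at most $1\le\rho/\varepsilon$. Every other set uses at most one test besides those in $\chi_\lambda$. The total is at most $7\rho/\varepsilon+\rho\le8\rho/\varepsilon$. $\square$

The randomized algorithm MTML-R has a parameter $0<\varepsilon\le1/12$. It sets $\eta=\varepsilon^6/700$ and $\alpha=\eta\varepsilon^2$. It keeps a population and forms $\pi$ as MTML does, and defines $F_0$ and $\rho$ as in Lemma 3.

1) If $\rho<\varepsilon$, predict $F_0$. If this is correct, the round is *passive* and nothing changes. Otherwise set $\hat\ell(F)=\mathbb 1[F=F_0]$.

2) If $\rho\ge\varepsilon$, apply Lemma 3 and let $\gamma=\varepsilon\rho$. With probability $1-\gamma$, predict a sample from $\pi$ and set $\hat\ell(F)=\mathbb 1[F\ne F_0]$. Otherwise, draw $j$ uniformly from $\{1,\dots,Q\}$, predict the set that reveals $\phi_j(Y_t)$, and set

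$$\hat\ell(F)=\mathbb 1[F\ne F_0]-\frac Q\gamma\,c_j(F)\big(\phi_j(Y_t)-\phi_j(F_0)\big).$$

Rounds that are not passive are *active*. After an active round, multiply the weight of each member $s$ by $\exp(-\eta\hat\ell(F(s,\boldsymbol x_t)))$. Then keep each member and add the successor of each of its hints, with $\alpha p$ times the member's new weight.

In case 2), the equality $\kappa(F,F_0)=\mathbb 1[F=F_0]$ gives

$$\mathbb E\,\hat\ell(F)=1-\kappa(F,Y_t)\le\mathbb 1[F\ne Y_t].\tag{2}$$

With the predictor of Lemma 1(1), a round of MTML or MTML-R takes time polynomial in $|\mathcal H|$, $L$ and $1/\varepsilon$. With hints, the population can grow exponentially.

## VI. DERIVATION OF MTML-PA UPDATE

We next derive a PA algorithm for separable data. Rescale so that $\|\boldsymbol x_t\|\le1$, and suppose $\|\boldsymbol v_i\|\le\beta$ for all $i$, where $\beta$ is known. Put $\lambda=\frac12\ln(4L)$, and use the kernel $\mathcal K(\boldsymbol x,\boldsymbol x')=\exp(\lambda\beta\,\boldsymbol x^\top\boldsymbol x')$. The *target functions*

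$$g_i^\pm(\boldsymbol x)=\exp(-\lambda\pm\lambda\,\boldsymbol x^\top\boldsymbol v_i)=e^{-\lambda}\,\mathcal K(\boldsymbol x,\pm\boldsymbol v_i/\beta)$$

lie in its Hilbert space, with squared norms at most $e^{\lambda\beta}/(4L)$.

On a separated example, a relevant label has $g_i^+\ge1$ and $0\le g_i^-\le1/(4L)$. For an irrelevant label the roles are reversed. Write $g^\pm(S)=\sum_{i\in S}g_i^\pm(\boldsymbol x_t)$ and $\bar S=\mathcal Y\setminus S$. Then the feedback gives linear constraints on the targets:

$$\begin{aligned}a_S=1&\Rightarrow g^-(S)\le\tfrac14,& a_S=0&\Rightarrow g^-(S)\ge1,\\ b_S=1&\Rightarrow g^+(\bar S)\le\tfrac14,\qquad& b_S=0&\Rightarrow g^+(\bar S)\ge1.\end{aligned}\tag{3}$$

MTML-PA keeps $2L$ functions $f_i^\pm$, initially zero, and defines $f^\pm(S)$ in the same way. It chooses its prediction so that any mistake reveals a constraint that the targets satisfy and $f$ violates by at least $1/8$.

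Let $P=\{i:f_i^-(\boldsymbol x_t)\le f_i^+(\boldsymbol x_t)\}$. The first applicable case below is used.

1) *Some label $i$ has both values $f_i^\pm(\boldsymbol x_t)\ge1/2$.* Predict $\{i\}$. The bit $a_{\{i\}}$ tells whether $i$ is relevant, and so identifies a target $g_i^\pm$ that is at most $1/4$ at $\boldsymbol x_t$.

2) *$f^-(P)>7/8$.* Every term of this sum is below $1/2$, so some partial sum $f^-(S)$ lies in $[\frac38,\frac78]$. Predict $S$. Either value of $a_S$ gives a constraint in (3) that is violated by at least $1/8$.

3) *$f^+(\bar P)>7/8$.* In the same way, find $S$ with $f^+(\bar S)\in[\frac38,\frac78]$. Predict $S$ and use $b_S$.

4) *Otherwise,* predict $P$. A mistake gives $g^-(P)\ge1$ or $g^+(\bar P)\ge1$, while both sums for $f$ are at most $7/8$.

After a mistake, MTML-PA projects $(f_i^\pm)_i$ onto the violated constraint. This is the usual closed-form PA step [2], and it adds one support vector.

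## VII. ANALYSIS

**Theorem 1.** *Suppose a guided predictor follows $\mathcal Z$ at cost $D$. On any sequence in which $k$ rounds have examples outside $\mathcal Z$, MTML satisfies*

$$M\le11k+16D .$$

*The algorithm need not know $\mathcal Z$, $D$ or $k$.*

*Proof.* After a mistake, at least a quarter of the weight is refuted. Indeed, if $\pi(S)>1/2$, every member predicting $S$ is refuted. Otherwise, one feedback bit takes each of its two values on at least a quarter of the weight. Refuted weight is at least halved, so the final total weight is at most $(7/8)^M$.

Now follow one member, starting from the teacher's initial state. When it is refuted, its prediction differs from $Y_t$. If the example is in $\mathcal Z$, pass to the successor chosen by the teacher. This multiplies the weight by $p/4\ge p^3$. Otherwise pass to the copy, which multiplies the weight by $1/4$.

The final weight of this member is at least $4^{-k}2^{-3D}$. Hence $M\log(8/7)\le2k+3D$, and $\log(8/7)>0.19$. $\square$

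**Lemma 4.** *Given a label tree of depth $\Delta$ and a randomized learner, there is a path such that presenting each of its examples $L$ times in a row causes at least $\Delta/6$ expected mistakes.*

*Proof.* Draw the path according to the edge probabilities. Condition on the learner's random choices and on the path up to some node, whose edge distribution is $p$. Let $N(Y)\le L$ count the mistakes at this node before the first correct prediction, when the true set is $Y$.

For $j<L$, at most $3^j$ sets have $N(Y)=j$, since $j$ mistake types determine the next prediction. Thus

$$\sum_Y4^{-N(Y)}\le\sum_{j<L}(3/4)^j+2^{-L}\le4 .$$

By Gibbs' inequality, the entropy of $p$ is at most $2+2\,\mathbb EN$. Also $\mathbb EN\ge1/2$, because at most one set has $N=0$. So the entropy is at most $6\,\mathbb EN$.

The expected sum of the entropies along the path equals the expectation of $\sum\log(1/p)$, which is at least $\Delta$. Averaging over paths proves the lemma. $\square$

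**Theorem 2.** *Let $M_{\rm det}(\mathcal H)$ and $M_{\rm rand}(\mathcal H)$ be the optimal deterministic and expected mistake bounds on realizable sequences, with mistake-type feedback. For every class $\mathcal H$,*

$$\Phi(\mathcal H)/6\le M_{\rm rand}(\mathcal H)\le M_{\rm det}(\mathcal H)\le16\,\Phi(\mathcal H).$$

*Moreover, suppose a deterministic learner achieves mistake bound $M_0$ with $\nu\ge1$ bits per round from a teacher who knows the target and the past. Then $M_{\rm det}(\mathcal H)\le16\nu M_0$.*

*Proof.* The lower bound is Lemma 4. The upper bounds are Theorem 1 with $k=0$, applied to parts 2) and 4) of Lemma 1. $\square$

*Remark.* Both bits are needed. Take a single instance, and let the target be a uniformly random subset of $\mathcal Y$. Then $\Phi=L$, but right/wrong feedback costs $(2^L-1)/2$ expected mistakes. If the target is a random singleton, then $\Phi=\log L$, but $a_S$ together with right/wrong feedback costs $(L-1)/2$. Taking complements gives the same conclusion for $b_S$.

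**Theorem 3.** *(a) Suppose $\|\boldsymbol x_t\|\le R$ for all $t$, and let $k(\boldsymbol U)$ count the rounds that $\boldsymbol U$ does not separate. Simultaneously for all $\boldsymbol U$, MTML with the predictor of Lemma 1(3) satisfies*

$$M\le11\,k(\boldsymbol U)+32R^2\|\boldsymbol U\|_F^2\log(L+1),$$

$$M\le22\sum_{t=1}^T(\ell^*_{t,1}+\ell^*_{t,2})+128R^2\|\boldsymbol U\|_F^2\log(L+1).$$

*(b) Let $B^2\ge10$ and $d\ge B^2/8+1$. For every randomized learner there is a sequence of unit instances, separated by some $\boldsymbol U$ with $\|\boldsymbol U\|_F\le B$, on which $\mathbb EM\ge B^2\log(L)/120$.*

*Proof.* (a) The first bound follows from Theorem 1. For the second, note that $2\boldsymbol U$ separates every round with $\ell^*_{t,1}+\ell^*_{t,2}\le1/2$. Hence $k(2\boldsymbol U)\le2\sum_t(\ell^*_{t,1}+\ell^*_{t,2})$, and we apply the first bound to $2\boldsymbol U$.

(b) Let $n=\lfloor(B^2-2)/8\rfloor\ge B^2/20$, and take orthonormal vectors $\boldsymbol e_0,\dots,\boldsymbol e_n$. Form a tree with $n$ levels. At level $j$, the instance is $(\boldsymbol e_0+\boldsymbol e_j)/\sqrt2$, and the edges carry the $L$ singletons with equal probabilities. The depth is $n\log L$.

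The path $\{i_1\},\dots,\{i_n\}$ is separated by

$$\boldsymbol u^{(L+1)}=\sqrt2\,\boldsymbol e_0,\qquad\boldsymbol u^{(i)}=2\sqrt2\sum_{j:\,i_j=i}\boldsymbol e_j ,$$

and $\|\boldsymbol U\|_F^2=2+8n\le B^2$. Apply Lemma 4. $\square$

**Theorem 4.** *Suppose a guided predictor follows $\mathcal Z$ at cost $D$. On any fixed sequence in which $k$ rounds have examples outside $\mathcal Z$, MTML-R with $0<\varepsilon\le1/12$ satisfies*

$$\mathbb EM\le(1+14\varepsilon)\,k+O\big(\varepsilon^{-6}\ln(1/\varepsilon)\,D\big),$$

*with an absolute constant in the last term. In particular, if $1\le\Phi=\Phi(\mathcal H)<\infty$ and $T\ge2$ is known, a suitable choice of $\varepsilon$ gives*

$$\mathbb EM-\min_{h\in\mathcal H}\sum_{t=1}^T\mathbb 1[h(\boldsymbol x_t)\ne Y_t]=O\big(T^{6/7}\Phi^{1/7}\log T\big).$$

*Proof.* Let $W_t$ be the total weight before round $t$. Define $r_t=\mathbb 1[Y_t\ne F_0]$ if $\rho<\varepsilon$, and $r_t=1-\pi(Y_t)$ otherwise. In the second case $r_t\ge\rho$, so $\gamma\le\varepsilon r_t$. In both cases, the conditional probability of a mistake is at most $(1+\varepsilon)r_t$.

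We claim that, conditionally on the past,

$$\mathbb E\ln(W_{t+1}/W_t)\le-\eta(1-6\varepsilon)\,r_t.\tag{4}$$

This is clear on passive rounds. On active rounds, $\eta|\hat\ell|\le\eta(1+20/\varepsilon^5)\le1$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get

$$\ln(W_{t+1}/W_t)\le\alpha-\eta\,\mathbb E_\pi\hat\ell+\eta^2\,\mathbb E_\pi\hat\ell^{\,2}.$$

An active round has $r_t\ge\varepsilon$, so $\alpha\le\eta\varepsilon r_t$. It therefore suffices to prove

$$\mathbb E\,\mathbb E_\pi\hat\ell\ge(1-4\varepsilon)r_t,\qquad\eta\,\mathbb E\,\mathbb E_\pi\hat\ell^{\,2}\le\varepsilon r_t.\tag{5}$$

1) If $\rho<\varepsilon$ and $Y_t\ne F_0$, then $r_t=1$ and both moments equal $1-\rho$. So (5) holds.

2) If $\rho\ge\varepsilon$ and $Y_t=F_0$, the correction term in $\hat\ell$ vanishes. Both moments equal $\rho=r_t$, so (5) holds.

3) If $\rho\ge\varepsilon$ and $Y_t\ne F_0$, then $\pi(Y_t)\le1/2$ and $r_t\ge1/2$. By (2) and Lemma 3(ii), the first moment is at least $r_t-2\varepsilon\ge(1-4\varepsilon)r_t$. By Lemma 3(iii), the second moment is at most

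$$2+\frac{2Q}{\gamma}\cdot\frac{8\rho}{\varepsilon}\le2+\frac{320}{\varepsilon^5}\le\frac{642\,r_t}{\varepsilon^5}.$$

Since $\eta=\varepsilon^6/700$, this gives (5) and proves (4).

Next follow one member, starting from the teacher's initial state, and let $F_t^*$ be its prediction. It takes the teacher's hint on exactly those active rounds where the example is in $\mathcal Z$ and $F_t^*\ne Y_t$. Its final weight is at most $W_{T+1}$, so

$$\ln W_{T+1}\ge-\eta\sum_{t\text{ active}}\hat\ell_t(F_t^*)-D\ln(2/\alpha).$$

Both $F_t^*$ and whether round $t$ is active are determined before the learner's random choices in that round. On an active round, the conditional expectation of $\hat\ell_t(F_t^*)$ is at most $\mathbb 1[F_t^*\ne Y_t]$. This follows from (2) when $\rho\ge\varepsilon$, and from $Y_t\ne F_0$ when $\rho<\varepsilon$.

The member errs on at most $k+D$ active rounds. Combining this with (4) and $W_1=1$ gives

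$$\mathbb EM\le\frac{1+\varepsilon}{1-6\varepsilon}\Big(k+D+\frac{D\ln(2/\alpha)}{\eta}\Big).$$

The leading factor is at most $1+14\varepsilon$, which proves the first bound.

For the second bound, use Lemma 1(2) with $\varepsilon=(\Phi/T)^{1/7}$. If this value exceeds $1/12$, the bound already follows from $M\le T$. $\square$

By Lemma 1(3), the first bound of Theorem 4 also holds for every linear classifier $\boldsymbol U$, with $k=k(\boldsymbol U)$ and $D=2R^2\|\boldsymbol U\|_F^2\log(L+1)$.

**Theorem 5.** *For every $T\ge1$, there is a class with $L=O(T^{2/3})$ labels and $|\mathcal H|=O(T^{2/3})$ such that every learner has expected regret at least $T^{2/3}/60$ on some sequence of length $T$.*

*Proof.* Use a single instance. Let $K=\lceil2T^{1/3}\rceil$, $n=4K^2$ and $L=2n$. Let $P_0$ be uniform on the $n$ sets $C_i=\{1,\dots,i\}$, $1\le i\le n$, and the $n$ singletons $\{e\}$, $e>n$.

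Divide the $2K^2$ indices in $(n/4,3n/4]$ into $K$ blocks of $2K$ consecutive indices. The class consists of the constant hypotheses $C_j$ for these indices. Obtain $P_j$ from $P_0$ by halving the probabilities in the block of $j$ and adding the freed mass $\Delta=1/(8K)$ to $C_j$. The sets $Y_t$ are drawn independently from one of these distributions.

Fix a prediction $S$. Both bits of $\tau(S,C_i)$ are monotone in $i$, so $\tau(S,C_i)$ is nonconstant on at most two blocks. If it is constant on the block of $j$, the feedback has the same law under $P_0$ and $P_j$.

Otherwise, each feedback value changes in probability by at most $\Delta$, and only values occurring in that block change. Each mistake type occurring there has $P_j$-probability at least $1/8$:

1) Type-I also occurs for all $C_i$ with $i\le n/4$.

2) Type-II also occurs for all $C_i$ with $i>3n/4$.

3) If Type-III occurs, then $S\ne\varnothing$. If $S\subseteq C_n$, it occurs for all $\{e\}$ with $e>n$. If not, it occurs for all $C_i$ with $i>3n/4$.

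Bound the divergence $\mathrm{KL}(P_0\|P_j)$ of the feedback laws by the $\chi^2$ sum with denominators from $P_j$. The mistake types contribute at most $24\Delta^2$. The value "correct" contributes at most $1/(4n)=4\Delta^2$ if $S\ne C_j$, and at most $\Delta$ if $S=C_j$. The average over $j$ is therefore at most

$$\frac2K\cdot28\Delta^2+\frac{\Delta}{2K^2}\le\frac1{K^3}.$$

By the chain rule, the average divergence between transcripts is at most $T/K^3\le1/8$. By Pinsker's inequality, their average total variation distance is at most $1/4$. So for some $j$, the expected number of predictions equal to $C_j$ under $P_j$ is at most $T/(2K^2)+T/4\le3T/8$.

Under $P_j$, the probability of $C_j$ exceeds that of any other set by at least $\Delta-1/(4n)\ge3\Delta/4$. The expected regret is thus at least $15T/(256K)\ge T^{2/3}/60$. Some fixed sequence attains this average. $\square$

**Theorem 6.** *Suppose $\|\boldsymbol x_t\|\le1$ and $\boldsymbol U$ separates all the examples.*

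*(a) If $\max_i\|\boldsymbol v_i\|\le\beta$, then MTML-PA makes at most $32L(4L)^\beta$ mistakes. Each round takes time polynomial in $d$, $L$ and the number of mistakes so far.*

*(b) If $\|\boldsymbol U\|_F\le B$, and $B$ and $T$ are known, a randomized algorithm using $O(dL)$ time per round achieves $\mathbb EM\le2B\sqrt{2LT}$.*

*Proof.* (a) Initially, the squared distance from $(f_i^\pm)_i$ to $(g_i^\pm)_i$ is at most $e^{\lambda\beta}/2$. Each update projects onto a halfspace that contains the targets. The violation is at least $1/8$, and the normal vector has squared norm at most $Le^{\lambda\beta}$. So the squared distance falls by at least $1/(64Le^{\lambda\beta})$. Hence $M\le32Le^{2\lambda\beta}=32L(4L)^\beta$.

(b) Keep the matrix $\boldsymbol W$ of Lemma 1(3). With probability $1-\gamma$, predict with $\boldsymbol W$. Otherwise, predict a uniformly random singleton $\{i\}$, which reveals whether $i\in Y_t$. Take hint $i$ if $\boldsymbol W$ is wrong on that label.

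There are at most $2B^2$ updates. Whenever the set predicted by $\boldsymbol W$ is wrong, an update occurs with probability at least $\gamma/L$. Thus $\mathbb EM\le\gamma T+2LB^2/\gamma$. Take $\gamma=B\sqrt{2L/T}$. If this exceeds one, the bound follows from $M\le T$. $\square$

Our last theorem uses the following assumption from [23].

**Assumption (local pseudorandom generators).** For every $s>1$, there are a constant $r$ and a predicate $P:\{0,1\}^r\to\{0,1\}$ with the following property. Draw $\sigma\in\{0,1\}^n$ uniformly, and draw $n^s$ independent uniform $r$-tuples $e$ of distinct indices. No randomized polynomial-time algorithm can distinguish the pairs $(e,P(\sigma_e))$ from pairs with independent uniform bits with advantage above $1/3$ for all large $n$.

**Theorem 7.** *Under this assumption, fix any $c,\delta>0$ and any function $g$. No learner running in time $g(L)\,\mathrm{poly}(d,B,T)$ guarantees*

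$$\mathbb EM\le g(L)\,(dB)^c\,T^{1/2-\delta}$$

*on all sequences with $\|\boldsymbol x_t\|\le1$ that are separated by some $\boldsymbol U$ with $\|\boldsymbol U\|_F\le B$. This holds even if $B$ and $T$ are given to the learner.*

*Proof.* Suppose such a learner exists. Fix an integer $s>1+2c/\delta$, and take $r$ and $P$ from the assumption.

Use one label for each $z\in\{0,1\}^r$. Encode a tuple $e$ by $r$ one-hot vectors and a constant coordinate, all divided by $r+1$. Call the result $\boldsymbol x_e$, so that $d=rn+1$. Set $\boldsymbol u^{(L+1)}=\boldsymbol 0$, and choose the other columns so that

$$\boldsymbol x_e^\top\boldsymbol u^{(z)}=\begin{cases}2\,|\{l:\sigma_{e_l}\ne z_l\}|-1,&P(z)=1,\\1,&P(z)=0.\end{cases}$$

These scores are linear in $\boldsymbol x_e$, and entries of size at most $2(r+1)$ suffice. So we may take $B=O(\sqrt n)$. The matrix $\boldsymbol U$ separates $\boldsymbol x_e$ with label set $\mathcal Y$ if $P(\sigma_e)=0$, and with label set $\mathcal Y\setminus\{\sigma_e\}$ otherwise.

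Let $T=\lfloor n^s/4\rfloor$. By the choice of $s$, the claimed bound $\mu$ satisfies $\mu=o(\sqrt T)$.

We build a distinguisher. Sort the input tuples into two pools according to their bits. If a pool has fewer than $T$ tuples, answer "pseudorandom". Otherwise, mark each of $T$ rounds independently with probability $T^{-1/2}$. Give the learner the next unused tuple from pool 1 on marked rounds, and from pool 0 on unmarked rounds. Respond as follows.

1) On an unmarked round, give the feedback for $Y_t=\mathcal Y$.

2) On a marked round with $\hat Y_t=\mathcal Y$, report a Type-I mistake.

3) On a marked round with $\hat Y_t\ne\mathcal Y$, stop and answer "pseudorandom".

Answer "random" if the sequence ends, or as soon as more than $20\mu$ mistakes have been reported.

Suppose the bits are pseudorandom and the pools are large enough. Until it stops, the simulation is exact for a fixed separable sequence. With probability at least $19/20-o(1)$, the learner makes at most $20\mu$ mistakes on that sequence and more than $20\mu$ rounds are marked. Since case 2) is a mistake, case 3) must then occur.

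Suppose instead that the bits are uniform. The pools are large enough with probability $1-o(1)$. Each tuple presented is independent of its mark and of the past. So each prediction other than $\mathcal Y$ falls on a marked round with conditional probability $T^{-1/2}$. On an unmarked round, such a prediction is a mistake, so there are at most $20\mu+1$ of them. Case 3) therefore has probability at most $(20\mu+1)T^{-1/2}=o(1)$.

The distinguisher runs in polynomial time and has advantage $19/20-o(1)$. This contradicts the assumption. $\square$

## VIII. SUMMARY OF THE BOUNDS

Table I collects the results for separable sequences with $\|\boldsymbol x_t\|\le1$ and $\|\boldsymbol U\|_F\le B$.

TABLE I
MISTAKE BOUNDS FOR LINEAR CLASSIFIERS WITH A LEARNED THRESHOLD

| Feedback | Learner | Mistakes |
|---|---|---|
| True label set | PAML [1] | at most $2B^2$ |
| Mistake type | MTML | $O(B^2\log L)$, optimal when $B^2\ge10$ and $d\ge B^2/8+1$ |
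| Mistake type | MTML-PA, given $\max_i\lVert\boldsymbol v_i\rVert\le\beta$ | at most $32L(4L)^\beta$ |
| Mistake type | polynomial time | $O(B\sqrt{LT})$ in expectation; the exponent of $T$ is optimal under the assumption of Theorem 7 |
| Right/wrong | any | at least $(2^L-1)/2$ in expectation when $B^2=L$ |

We have not determined the optimal exponent of $T$ for regret bounds that are independent of $L$. Theorems 4 and 5 place it between $2/3$ and $6/7$.
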